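# Exact large-sample laws reveal what fused partial Gromov–Wasserstein transport measures in stationary planar tissues

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fused partial Gromov–Wasserstein (FPGW) costs serve as distances between tissue samples from different patients, in the expectation that they reflect how cells are arranged. We study this expectation for squared loss, modeling a tissue as a stationary ergodic planar point process with finitely many cell types and finite count variances, observed in a convex window with about $n$ cells. Take Euclidean structure with weight $\omega_2\propto n^\beta$, $\beta<1$, and independent samples of two tissues with equal composition and summable correlations. We prove that the cost is a function of the cell counts plus
$$\big(\kappa\min\{1,2-2\beta\}(\sigma_P+\sigma_Q)+o_{\mathbb P}(1)\big)\,\omega_2\,\frac{\log n}{n}.$$
Here $\kappa$ is an explicit geometric constant, and each $\sigma$ depends on one tissue alone. The leading spatial term therefore does not compare the tissues at all. If Euclidean structure is replaced by a continuous, strictly decreasing, square-integrable kernel, the square root of the suitably weighted cost converges to a metric that identifies the tissue law up to rotation and reflection. Among the kernels $(1+d)^{-s}$, with at least two cell types and fixed feature and mass penalties, some structural weight achieves this identification exactly when $s>1$.

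## MAIN

The arrangement of cell types within a tissue carries information about disease that their proportions do not$^{1}$. Gromov–Wasserstein (GW) transport$^{2}$ and its fused$^{3}$ and partial$^{4,5}$ variants compare samples without a shared coordinate system. Wang, Bai and colleagues built the SpaOT framework$^{6}$ on FPGW, established semi-metric properties, and stratified cancer cohorts from matrices of pairwise costs. They attribute its performance partly to the retention of cellular neighborhood structure.

Metric axioms cannot establish that interpretation, because two patients never share a cell configuration. A distance for stratification should be small between *independent* samples with the same organization, and larger between samples with different organization. This is a question about the laws that generate the samples.

Earlier work falls into two groups. Statistical results for GW bound the error of empirical costs computed from independent points$^{7-9}$. Random matching theory treats ordinary transport. It gives the planar rate $\log n/n$ (ref. 10) and the exact constant for independent points$^{11-13}$, with recent extensions$^{14,15}$, as well as upper bounds for dependent stationary processes$^{16}$. To our knowledge, no exact constant was known for planar GW, even for Poisson samples.

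Here we obtain the exact law for FPGW between independent, equally composed, short-range tissues. It accounts for the nonconvex objective, dependence between cells, cell types and discarded mass. It shows that Euclidean FPGW lacks the property required above. We then prove that a change of structural distance supplies this property, and we locate the threshold among power-law kernels.

## RESULTS

### Overview of the model

A tissue is a stationary ergodic random configuration of typed cells in the plane, with unit density and finite count variances. A sample consists of the cells in a convex window of area $n$. The FPGW objective has a feature term, a squared structural term and a penalty on unmatched mass. We fix the weights of the first and last terms, and allow the structural weight $\omega_2$ to depend on $n$. All results concern the global minimum.

### Euclidean FPGW splits into a count term and a star

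Let $\mathrm{Comp}$ be the cost with the structural term removed. It depends only on the number of cells of each type. Let $\sigma_P$ be the sum, over cell types, of the variance-to-mean ratio of the count in a large window.

For independent samples of short-range tissues with equal composition, and $\omega_2\propto n^\beta$ with $\beta<1$, **Theorem 1** gives
$$\frac{\mathrm{FPGW}-\mathrm{Comp}}{\omega_2\log n/n}\longrightarrow \kappa\min\{1,2-2\beta\}\,(\sigma_P+\sigma_Q)$$
in probability. Distances of this additive form are those between the leaves of a star. The factor changes at $\beta=1/2$, beyond which discarding cells becomes cheaper than correcting the largest-scale fluctuations.

The proof also covers ordinary GW (**Corollary 1**). For independent Poisson samples in a disc of unit area, the squared-loss GW cost is asymptotic to
$$\Big(\frac1{12}+\frac{\sqrt3}{8\pi}\Big)\frac{\log n}{n}.$$

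### The star law hides cell contacts and creates hubs

Correlations between different types do not enter $\sigma_P$. Let tumor cells form a Poisson process. In one tissue, attach a T cell to every tumor cell at a fixed small displacement. In another, scatter the same density of T cells independently. Both tissues have $\sigma=2$, so the limit is the same within and between these two groups.

Unequal values of $\sigma$ do not produce clusters either. In the setting of Theorem 1, suppose that one sample in a finite cohort has the strictly smallest $\sigma$. With probability tending to one, it is the nearest neighbor of every other sample under $\mathrm{FPGW}-\mathrm{Comp}$, even when those samples have true replicates in the cohort. For $1/2\le\beta<1$ the count term is negligible, and this holds for FPGW itself.

### Square-integrable kernels give a metric on tissue laws

Replace the distance $d$, measured in cell spacings, by $1-k(d)$. Let $k$ be continuous, strictly decreasing and square-integrable over the plane, for example $k(d)=e^{-d}$. With $\omega_2\propto n$, the square root of FPGW converges to a deterministic limit (**Theorem 2**). The limit satisfies the triangle inequality and vanishes exactly when the two tissue laws agree up to rotation or reflection. No rate of decay of correlations is needed.

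### Square integrability is sharp among power laws

With at least two cell types, no choice of $\omega_2$ achieves this for Euclidean structure, or for $k(d)=(1+d)^{-s}$ with $0<s\le1$ (**Theorem 3**). If $\omega_2=o(n)$, the cost tends to zero for all tissues of equal composition. For every other weight sequence, it fails to tend to zero between replicates of one Poisson tissue.

## DISCUSSION

The choice of structural distance decides which features of a large homogeneous tissue FPGW retains. Euclidean distortion is dominated by distant pairs, so local rearrangement is cheap. Increasing its weight eventually penalizes rearrangement between replicates as well. A square-integrable kernel allows a tissue to be cut into large patches and reassembled at small cost, while protecting the structure inside each patch.

These results have limits. First, they assume stationarity, finitely many types and a convex window. They do not contradict the empirical findings of ref. 6, where composition, continuous markers and large-scale architecture can all carry signal. Second, we prove no convergence rate in Theorems 1 and 2. Third, Theorem 3 concerns whether the cost vanishes, and does not exclude information at smaller orders. Finally, local solvers need not find the global minimum.

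## METHODS

### Modeling a tissue and its samples

Let $\mathcal A$ be a finite set of types with distinct feature vectors $\phi_a$. A **tissue** $P$ is the law of a stationary ergodic simple point process on $\mathbb R^2$ with marks in $\mathcal A$, unit total intensity, and finite count variances on bounded sets. Its **composition** is the vector $(p_a)$ of intensities. Tissues are **congruent** if an orthogonal map carries one law to the other.

Fix a bounded open convex set $\Omega$ of area one. The samples $X_n$ and $Y_n$ consist of the cells of $P$ and $Q$ in $\sqrt n\,\Omega$. Giving each cell mass $1/n$ defines measures $\mu$ and $\nu$.

**Short-range tissues.** We call $P$ short-range if each single-type process has all moments and its cumulant measures satisfy
$$|\mathsf c_j|\big(B\times(\mathbb R^2)^{j-1}\big)\le C_j|B|,\qquad j\ge2,\tag{1}$$
for all Borel sets $B$. This is Brillinger mixing. It holds for Poisson processes, and for Poisson cluster processes whose cluster sizes have all moments. Writing $N_a$ for the count of type $a$, define
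$$S_a=\lim_{n\to\infty}\frac{\operatorname{Var}N_a(\sqrt n\,\Omega)}{n},\qquad \sigma_P=\sum_a\frac{S_a}{p_a}.$$

### Fused partial Gromov–Wasserstein cost

Let $\gamma$ range over sub-couplings, that is, nonnegative measures with marginals at most $\mu$ and $\nu$. Following refs. 5 and 6, put
$$\mathrm{FPGW}=\min_\gamma\ \omega_1\!\int\!\|\phi_{a(x)}-\phi_{a(y)}\|^2d\gamma+\omega_2\operatorname{Dis}(\gamma)+\lambda\big(|\mu|^2+|\nu|^2-2|\gamma|^2\big),\tag{2}$$
$$\operatorname{Dis}(\gamma)=\iint\big(d_X(x,x')-d_Y(y,y')\big)^2\,d\gamma\,d\gamma .$$
The constants $\omega_1,\lambda>0$ are fixed. Dividing by $\omega_1+\omega_2$ recovers the usual normalization of the weights. $\mathrm{Comp}$ is the value of (2) with $\omega_2=0$. We consider two structures, used for both samples.

- **(E)** $d_X(x,x')=(|x-x'|/\sqrt n)^r$, with $1\le r\le2$.
- **(K)** $d_X(x,x')=1-k(|x-x'|)$, where $k:[0,\infty)\to(0,1]$ is continuous and strictly decreasing, and $k(0)=1$.

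### The star law

Let $w(z)=|z|^r$ and $K(z)=\nabla w(z)\nabla w(z)^\top$, with $\nabla w(0)=0$. Define
$$A(x)=2\int_\Omega K(x-x')\,dx',\qquad \kappa=\frac1{4\pi}\int_\Omega\sqrt{\det A(x)}\,dx.\tag{3}$$
The matrix field $A$ is continuous and positive definite.

**Assumption (H).** $P$ and $Q$ are short-range and have the same composition, with all $p_a>0$. The samples are independent, the structure is (E), and $\omega_2=\omega n^\beta$ with $\omega>0$ and $\beta<1$.

Write
$$W_n=\frac{\mathrm{FPGW}-\mathrm{Comp}}{\omega_2\log n/n},\qquad L=\kappa\min\{1,2-2\beta\}(\sigma_P+\sigma_Q).$$

**Proposition 1 (Upper bound).** Under (H), for every $\eta>0$ there are random variables $Z_n\ge0$ with $W_n\le Z_n+o_{\mathbb P}(1)$ and $\limsup\mathbb EZ_n\le L+\eta$.

**Proposition 2 (Lower bound).** Under (H), $W_n\ge L-o_{\mathbb P}(1)$.

**Theorem 1 (Star law).** Under (H), $W_n\to L$ in probability, and $\mathrm{Comp}=O_{\mathbb P}(n^{-1/2})$.

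**Corollary 1 (Ordinary GW).** Assume (H) with one cell type. Let $\mathrm{GW}$ be the minimum of $\operatorname{Dis}$ over couplings of $\mu/|\mu|$ and $\nu/|\nu|$. Then $(n/\log n)\,\mathrm{GW}\to\kappa(\sigma_P+\sigma_Q)$ in probability. For the disc and $r=1$, $\kappa=\frac1{24}+\frac{\sqrt3}{16\pi}$.

The proofs are in **Supplementary Notes A–C**. They build on the linearization of matching through a Poisson equation$^{11,12}$. A metric induced by the quadratic part of a transport cost also appears in ref. 15. The additional tasks here are to control a data-dependent rigid motion, the nonlocal part of the distortion, and the discarded mass.

### Recovery of the tissue law

**Theorem 2 (Limit metric).** Use structure (K) with $\int_0^\infty k(t)^2\,t\,dt<\infty$, and let $\omega_2=\omega n$ with $\omega>0$. For any tissues $P,Q$, $\mathrm{FPGW}^{1/2}$ converges in probability to a constant $D(P,Q)$ that does not depend on $\Omega$. The function $D$ is a metric on congruence classes of tissues.

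The proof is in **Supplementary Note D**. It uses the cutting argument familiar from hyperfinite graphs$^{17}$. The limit is a relative of Ornstein's $\bar d$ distance$^{18}$ and of transport distances between stationary point processes$^{19}$. Those distances optimize over joint laws, whereas $D$ arises from independent samples.

Call a weight sequence $\omega_2(n)>0$ **consistent** if, for independent samples of any two tissues, $\mathrm{FPGW}\to0$ in probability exactly when the tissues are congruent.

**Theorem 3 (Sharp threshold).** Let $|\mathcal A|\ge2$. Use structure (E), or structure (K) with $k(d)=(1+d)^{-s}$ and $0<s\le1$.

1. If $\omega_2=o(n)$, then $\mathrm{FPGW}\to0$ in probability for any two tissues of equal composition.
2. Otherwise, FPGW does not tend to zero in probability between independent samples of the Poisson tissue with two independent, equally likely types.

Hence (E) has no consistent weight sequence, and the kernel $(1+d)^{-s}$, $s>0$, has one if and only if $s>1$.

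The proof is in **Supplementary Note E**.

## SUPPLEMENTARY NOTES

### A. Fluctuation estimates

In Notes A–C we assume (H) and divide all coordinates by $\sqrt n$. Let $m$ be Lebesgue measure on $\Omega$, and let $\mu^a,\nu^a$ be the parts of type $a$. Put
$$\xi_X^a=\mu^a-p_am,\quad \xi_Y^a=\nu^a-p_am,\quad \varepsilon^2=\frac{\log n}{n},\quad\bar\sigma=\sigma_P+\sigma_Q.$$
We write $\xi$ for any one of these signed measures and $S$ for its variance constant. Constants $C,c>0$ do not depend on $n$, and "w.h.p." means with probability tending to one.

**Linear statistics.** By (1), the total variation of the $j$th cumulant measure of $\xi$ has marginals at most $C_jn^{1-j}m$. Hölder's inequality bounds the $j$th cumulant of $\xi(g)$ by $C_jn^{1-j}\|g\|_j^j$. For even $q$, the moment–cumulant formula gives
$$\big(\mathbb E|\xi(g)|^q\big)^{1/q}\le C_q\min\big\{n^{-1/2}\|g\|_q,\ \ n^{-1/2}\|g\|_2+n^{-1}\|g\|_\infty\big\}.\tag{A1}$$

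Write $Z\prec b$ if, for each $\eta>0$, $\mathbb P(|Z|>n^\eta b)$ decays faster than every power of $n$. Bounds on all moments imply such estimates. By a union bound they hold uniformly over polynomially many statistics. By a net argument they also hold uniformly over a compact finite-dimensional parameter set, provided the test functions have polynomial Lipschitz constants in that parameter.

**Quadratic statistics.** Let $\mathsf c$ be the reduced covariance measure. It has finite total variation and total mass $S$. For a bounded kernel $H$ on $\Omega^2$, extended by zero,
$$\mathbb E\,\xi^{\otimes2}(H)=\frac1n\iint H\big(z+v/\sqrt n,z\big)\,dz\,\mathsf c(dv),\tag{A2}$$
$$\operatorname{Var}\xi^{\otimes2}(H)\le C\big(n^{-2}\|H\|_2^2+n^{-3}\|H\|_\infty^2\big).\tag{A3}$$
Indeed, the variance consists of two products of second cumulants, bounded by Cauchy–Schwarz, and one fourth cumulant. Formula (A2) extends to $H=g\otimes g$ with $g\in L^2$.

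**Wasted mass.** The *waste* of a sub-coupling is its unmatched mass in both samples plus its mass on pairs of different types. W.h.p., waste is at most $C$ times the nonstructural part of (2). That part is always at least $\mathrm{Comp}$. Matching as much as possible within each type shows that $\mathrm{Comp}=O_{\mathbb P}(n^{-1/2})$.

### B. Proof of Proposition 1

**An energy norm.** Let $(\Lambda_i,e_i)_{i\ge1}$ be the nonconstant orthonormal eigenpairs of the form
$$\mathcal E(\varphi)=\int_\Omega\nabla\varphi\cdot A^{-1}\nabla\varphi,\qquad\varphi\in H^1(\Omega).$$
Weyl's law states that $\#\{i:\Lambda_i\le\Lambda\}\sim\kappa\Lambda$. For continuous $A$, it follows from the Dirichlet and Neumann laws for the Laplacian on convex domains$^{20}$, by bracketing and freezing $A$ on small convex pieces.

For $\zeta\in L^2(\Omega)$ of mean zero, put $\|\zeta\|_*^2=\sum_i\langle\zeta,e_i\rangle^2/\Lambda_i$. Solving the Neumann problem gives a flux $j=A^{-1}\nabla\psi$ such that
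$$\int j\cdot\nabla\varphi=\int\zeta\varphi\quad(\varphi\in H^1(\Omega)),\qquad\int j\cdot Aj=\|\zeta\|_*^2.\tag{B1}$$

For $0<h<1$, partition $\Omega$ into the Voronoi regions of a maximal $h$-separated set. These regions are convex, with diameter at most $2h$ and area at least $ch^2$. For $h=1$, use the trivial partition. Let $E_h$ average a function or measure over each region. The Poincaré inequality for convex sets and (A1) give
$$\|\varphi-E_h\varphi\|_2\le Ch\|\nabla\varphi\|_2,\qquad\operatorname{rank}E_h\le Ch^{-2},\qquad\|E_h\xi\|_\infty\prec\frac{1}{h\sqrt n},\tag{B2}$$
the last bound for $h\ge n^{-1/2}$.

**Lemma B.** If $T=n^{-\alpha}$ and $h=n^{-\alpha'}$ with $0\le\alpha<\alpha'\le1/2$, then
$$\mathbb E\|(E_h-E_T)\xi\|_*^2\le\big(2(\alpha'-\alpha)\kappa S+o(1)\big)\varepsilon^2.$$

*Proof.* The expectation is $\sum_i\operatorname{Var}\xi(g_i)/\Lambda_i$, where $g_i=(E_h-E_T)e_i$. We use $\operatorname{Var}\xi(g)\le C\|g\|_2^2/n$.

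The indices with $\Lambda_i\le T^{-2}$ contribute $O(1/n)$, because $\|g_i\|_2^2\le CT^2\Lambda_i$. Those with $\Lambda_i\ge h^{-2}$ contribute $O(1/n)$, because the rank bound gives $\sum_i\|g_i\|_2^2\le Ch^{-2}$.

Over the remaining indices, (B2) gives
$$\sum\frac{\|g_i-e_i\|_2^2}{\Lambda_i}\le2\sum\frac{\|e_i-E_he_i\|_2^2+\|E_Te_i\|_2^2}{\Lambda_i}=O(1).$$
So replacing $g_i$ by $e_i$ changes the square root of their contribution by $O(n^{-1/2})$.

Extend $e_i$ by zero. For small $|v|$, convexity and the boundary-strip estimate $\int_{\operatorname{dist}(x,\partial\Omega)<|v|}e_i^2\le C|v|\,\|e_i\|_2\|e_i\|_{H^1}$ give
$$\|e_i(\cdot+v)-e_i\|_2^2\le C\big(|v|^2\Lambda_i+|v|\sqrt{\Lambda_i}\big).$$
By (A2) and dominated convergence, $n\operatorname{Var}\xi(e_i)\to S$ uniformly over $\Lambda_i\le n/\log n$. The indices with $n/\log n<\Lambda_i\le n$ contribute $O(\log\log n/n)$. Finally, Weyl's law gives $\sum_{T^{-2}<\Lambda_i<h^{-2}}\Lambda_i^{-1}\sim2(\alpha'-\alpha)\kappa\log n$. ∎

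**Smoothed densities.** Take $\alpha=0$ if $\beta\le1/2$, and $0<\alpha<\beta-1/2$ otherwise. For small $\delta>0$, set $T=n^{-\alpha}$ and $t=n^{\delta-1/2}$. Define
$$\rho_X^a=1+\frac{(E_t-E_T)\xi_X^a}{|\mu^a|},$$
and define $\rho_Y^a$ likewise. These functions integrate to one and converge uniformly to one in probability. Moreover,
$$E_t\mu^a=|\mu^a|\rho_X^a+(E_T-E_1)\xi_X^a.$$
Thus w.h.p. there is $\theta\le1$ with $\theta|\mu^a|\rho_X^a\le E_t\mu^a$ and $\theta|\nu^a|\rho_Y^a\le E_t\nu^a$ for all $a$. We can take $\theta=1$ if $\alpha=0$, and $1-\theta\prec n^{\alpha-1/2}$ otherwise. In both cases $1-\theta=o_{\mathbb P}(\omega_2/n)$.

**A plan between the densities.** Let $(\Pi_{ab})$ be the masses matched between types by a minimizer for $\mathrm{Comp}$. The waste bound gives $\Pi_{ab}\to p_a\mathbf 1_{a=b}$ in probability.

Let $j_{ab}$ be the flux of $\rho_Y^b-\rho_X^a$, and put $\rho_\tau^{ab}=(1-\tau)\rho_X^a+\tau\rho_Y^b$. By (B1), these solve the continuity equation for $\tau\in[0,1]$, with finite kinetic energy. The superposition principle$^{21}$ provides a random absolutely continuous path with time-$\tau$ density $\rho_\tau^{ab}$ and velocity $j_{ab}/\rho_\tau^{ab}$. Label its endpoints $a$ and $b$. Let $\tilde\gamma$ be the sum of the endpoint laws with weights $\Pi_{ab}$.

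For two independent paths $z,z'$, the change in $w(z_\tau-z'_\tau)$ is $\int_0^1\nabla w(z_\tau-z'_\tau)\cdot(\dot z_\tau-\dot z'_\tau)\,d\tau$. This holds also for $r=1$, since the paths almost surely differ at almost every time. Apply Cauchy–Schwarz in $\tau$ and expand the square. With $J=\sum\Pi_{ab}j_{ab}$, this gives
$$\operatorname{Dis}(\tilde\gamma)\le(1+o_{\mathbb P}(1))\sum_{a,b}\Pi_{ab}\int j_{ab}\cdot Aj_{ab}-2\iint J(x)\cdot K(x-x')J(x')\,dx\,dx'.\tag{B3}$$

Lemma B gives $\|j_{ab}\|_2=O_{\mathbb P}(\varepsilon)$. For a fixed field $v\in L^2$, let $\varphi_v\in H^1$ represent the functional $\varphi\mapsto\int v\cdot A^{-1}\nabla\varphi$ with respect to $\mathcal E$. Then
$$\int v\cdot j_{ab}=\int\varphi_v\,(\rho_Y^b-\rho_X^a)=O_{\mathbb P}(n^{-1/2})=o_{\mathbb P}(\varepsilon).$$
The bounded kernel $K(x-x')$ defines a compact operator on $L^2(\Omega;\mathbb R^2)$. Approximation by finite-rank operators shows that the last term in (B3) is $o_{\mathbb P}(\varepsilon^2)$. Therefore
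$$\operatorname{Dis}(\tilde\gamma)\le U+o_{\mathbb P}(\varepsilon^2),\qquad U=\sum_ap_a^{-1}\|(E_t-E_T)(\xi_X^a-\xi_Y^a)\|_*^2.$$
By independence and Lemma B, $\mathbb EU\le((1-2\alpha-2\delta)\kappa\bar\sigma+o(1))\varepsilon^2$.

**Return to the cells.** Move each endpoint of $\theta\tilde\gamma$ using the conditional laws of an optimal quadratic coupling from $E_t\mu^a$ to $\mu^a$, or from $E_t\nu^b$ to $\nu^b$. By the choice of $\theta$, the result $\gamma$ is a sub-coupling. Its nonstructural cost is at most $\mathrm{Comp}+C(1-\theta)$ w.h.p.

Peyre's inequality$^{22}$ states that $W_2(\rho,\rho')\le2c^{-1/2}\|j\|_2$ when $\rho'\ge c$ on $\Omega$ and $j$ is a flux of $\rho'-\rho$. W.h.p. $E_t\mu^a\ge p_a/2$. With $h=n^{-1/2}$, we obtain
$$W_2(\mu^a,E_t\mu^a)\le Ch+C\|(E_h-E_t)\xi_X^a\|_*.$$
Let $U'$ be the sum of $\|(E_h-E_t)\xi\|_*^2$ over all types in both samples. Lemma B gives $\mathbb EU'\le(C\delta+o(1))\varepsilon^2$. Since $w$ is Lipschitz on bounded sets,
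$$\operatorname{Dis}(\gamma)^{1/2}\le\sqrt U+C\sqrt{U'}+o_{\mathbb P}(\varepsilon).$$
These constants $C$ do not depend on $\delta$ or $\alpha$. Take $Z_n=(\sqrt U+C\sqrt{U'})^2/\varepsilon^2$, with $\delta$ small and $\alpha$ close to $\max\{0,\beta-1/2\}$. ∎

### C. Proofs of Proposition 2, Theorem 1 and Corollary 1

Let $\gamma$ be optimal. Proposition 1 and the waste bound give
$$\operatorname{Dis}(\gamma)=O_{\mathbb P}(\varepsilon^2),\qquad\operatorname{waste}(\gamma)=O_{\mathbb P}(n^{-1/2}+\omega_2\varepsilon^2).\tag{C1}$$
In particular, both spatial marginals of $\gamma$ converge weakly to $m$ in probability.

**Step 1: a rigid motion.** We use a Procrustes perturbation argument (compare ref. 23). Normalize $\gamma$, center $x$ and $y$, and put $\Delta=\operatorname{Dis}(\gamma)^{1/2}$. W.h.p., both covariance matrices are uniformly nondegenerate.

Since $r\le2$, the function $|x-x'|^2-|y-y'|^2$ has norm $O(\Delta)$ in $L^2(\gamma\otimes\gamma)$. Centering it in each variable shows the same for $x\cdot x'-y\cdot y'$. Multiplying by $x'$ and integrating gives a bounded matrix $B$ with $\|x-By\|_{L^2(\gamma)}=O(\Delta)$. Substitution shows that $y\cdot(B^\top B-I)y'$ has norm $O(\Delta)$. Hence $B^\top B-I=O(\Delta)$, and $B$ is within $O(\Delta)$ of an orthogonal matrix. Undoing the centering gives an isometry $R$ with
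$$\int|u|^2d\gamma\le C\operatorname{Dis}(\gamma),\qquad u=x-Ry.\tag{C2}$$

W.h.p., $R$ lies in a fixed compact set of isometries. Also $R_\#m\to m$ weakly in probability. By compactness, the distance from $R$ to the symmetry group of $\Omega$ tends to zero in probability.

**Step 2: test functions.** Fix $\alpha>\max\{0,\beta-1/2\}$ and $\delta>0$ with $\alpha+\delta<1/2$. Put $T=n^{-\alpha}$ and $t=n^{\delta-1/2}$. Choose a smooth function $g$ on $[0,\infty)$ such that

- $g(T)=0$, and $g'=0$ outside $[t,T]$;
- $g'(d)=-1/d$ on $[2t,T/2]$;
- $|g^{(i)}(d)|\le C_id^{-i}$ for $i\ge1$.

Fix $\chi\in C_c(\Omega)$ with $0\le\chi\le1$, and define
$$G(x,z)=\frac{\chi(z)\sqrt{\det A(z)}}{2\pi}\,g\Big(\sqrt{(x-z)\cdot A(z)(x-z)}\Big),\qquad f(x)=\int G(x,z)\,\xi(dz).$$
We write $f_X^a$ or $f_Y^a$ according to the choice of $\xi$. The kernel vanishes for $|x-z|>CT$. It satisfies $|G|\le C\log n$ and $|\nabla_x^iG|\le C_i(t+|x-z|)^{-i}$ for $i\ge1$. By (A1),
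$$\|f\|_\infty\prec Tn^{-1/2},\qquad\|\nabla f\|_\infty\prec n^{-1/2},\qquad\|\nabla^2f\|_\infty\prec n^{-\delta}.\tag{C3}$$

For $i=1,2$, set
$$I_i=\frac{1-2\alpha-2\delta}{4\pi}\int\chi^i\sqrt{\det A},$$
so that $I_2\le I_1$. We claim that
$$\xi(f)=(SI_1+o_{\mathbb P}(1))\varepsilon^2,\qquad\mathcal E(f)=(SI_2+o_{\mathbb P}(1))\varepsilon^2.\tag{C4}$$
These are quadratic statistics with kernels $G$ and
$$H(z,z')=\int\nabla_xG(x,z)\cdot A(x)^{-1}\nabla_xG(x,z')\,dx.$$
Both kernels are $O(\log n)$ and vanish beyond distance $CT$. By (A3), both variances are $o(\varepsilon^4)$.

For fixed $v$ and large $n$, we have $G(z+v/\sqrt n,z)=G(z,z)$, and $g(0)=\log(T/t)+O(1)$. The derivative bounds and uniform continuity of $A$ and $\chi$ give, uniformly in $z$,
$$\|\nabla_xG(\cdot,z+v/\sqrt n)-\nabla_xG(\cdot,z)\|_2=o(\sqrt{\log n}).$$
Freezing $A(x)$ at $A(z)$ and using elliptic polar coordinates then yields
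$$H(z+v/\sqrt n,z)=\frac{\chi(z)^2\sqrt{\det A(z)}}{2\pi}\log\frac Tt+o(\log n).$$
Dominated convergence in (A2) proves (C4).

**Step 3: no rigid motion correlates the samples.** For deterministic $R$, consider
$$\xi_X^a(f_Y^a\circ R^{-1}),\qquad\xi_Y^a(f_X^a\circ R),\qquad\int\nabla f_X^a\cdot A^{-1}\nabla(f_Y^a\circ R^{-1}).$$
Each has the form $(\xi_X^a\otimes\xi_Y^a)(H_R)$, where $|H_R|\le C\log n$ and $H_R(z,z')=0$ unless $|z-Rz'|\le CT$. Condition on $Y_n$, apply the first bound in (A1) to $\xi_X^a$, and then apply the second to $\xi_Y^a$. Every moment norm is $O(T\log n/n)$. The kernels have polynomial Lipschitz constants in $R$. So all three quantities are $\prec T/n$ uniformly over compact sets of isometries, and they are $o_{\mathbb P}(\varepsilon^2)$ for the random $R$ of Step 1.

Put $F^a=(f_X^a-f_Y^a\circ R^{-1})/p_a$. Since $R$ approaches the symmetry group, $F^a$ is supported in $\Omega\cap R\Omega$ w.h.p. Hence $m(F^a)=m(F^a\circ R)$. The field $A$ is equivariant under symmetries of $\Omega$, so $\mathcal E(f_Y^a\circ R^{-1})=(1+o_{\mathbb P}(1))\mathcal E(f_Y^a)$. Together with (C4), these facts give
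$$\sum_a\big[\mu^a(F^a)-\nu^a(F^a\circ R)\big]=(\bar\sigma I_1+o_{\mathbb P}(1))\varepsilon^2,\tag{C5}$$
$$\sum_ap_a\mathcal E(F^a)=(\bar\sigma I_2+o_{\mathbb P}(1))\varepsilon^2.\tag{C6}$$

**Step 4: testing the plan.** Restrict $\gamma$ to pairs of equal type with $|u|\le1/\log n$, and call the result $\gamma'$. By (C1) and (C2), the mass that it leaves unmatched is
$$b=O_{\mathbb P}(n^{-1/2}+n^{\beta-1}\log n).$$
The choice of $\alpha$ and (C3) give $b\|F^a\|_\infty=o_{\mathbb P}(\varepsilon^2)$. Taylor's formula in (C5), with the Hessian bound in (C3), yields
$$\int\nabla F^{a}(x)\cdot u\,d\gamma'=(\bar\sigma I_1+o_{\mathbb P}(1))\varepsilon^2.\tag{C7}$$
Here and below, $a$ inside an integral against $\gamma'$ is the type of $x$.

Let $V=A(x)^{-1}\nabla F^a(x)$. Use the Voronoi partition at scale $n^{(\delta-1)/2}$. By (B2), each region has $\mu^a$-mass $p_a+o_{\mathbb P}(1)$ times its area, uniformly. By (C3), $\nabla F^a$ oscillates by $o_{\mathbb P}(\varepsilon)$ on each region, uniformly. Also $b\|\nabla F^a\|_\infty^2=o_{\mathbb P}(\varepsilon^2)$. Thus (C6) implies
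$$\int V\cdot AV\,d\gamma'=(\bar\sigma I_2+o_{\mathbb P}(1))\varepsilon^2.\tag{C8}$$
For a fixed smooth field $\psi$, the same comparison and integration by parts give
$$\int\psi\cdot\nabla F^a\,d\gamma'=-\sum_ap_a\int F^a\operatorname{div}\psi+o_{\mathbb P}(\varepsilon)=o_{\mathbb P}(\varepsilon).\tag{C9}$$

It follows that, uniformly in $x\in\Omega$,
$$\int K(x-x')V'\,d\gamma'=o_{\mathbb P}(\varepsilon),\qquad2\int K(x-x')\,d\gamma'=A(x)+o_{\mathbb P}(1),\tag{C10}$$
where integration is over the primed variable. To see this, modify $K$ inside $B(0,\eta)$ to make it continuous, keeping it uniformly bounded. We have $\sup_x\mu(B(x,\eta))\le C\eta^2+o_{\mathbb P}(1)$. By Cauchy–Schwarz, the first integral changes by at most $(C\eta+o_{\mathbb P}(1))\|V\|_{L^2(\gamma')}$. Approximate the resulting continuous kernel $K(x-x')A(x')^{-1}$ uniformly by polynomials, apply (C9), and let $\eta\to0$. The second statement follows in the same way from weak convergence of the marginal.

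**Step 5: linearizing the distortion.** For a field $v\in L^2(\gamma')$, put $\mathcal Dv=\nabla w(x-x')\cdot(v-v')$. The error
$$w(x-x')-w(y-y')-\mathcal Du$$
is always at most $C(|u|+|u'|)$ in absolute value. It is $o(1)(|u|+|u'|)$ when $|x-x'|\ge\eta$, because $|u|,|u'|\le1/\log n$. The bound on $\mu(B(x,\eta))$ shows that its norm in $L^2(\gamma'\otimes\gamma')$ is $o_{\mathbb P}(\varepsilon)$.

In this space, (C10) gives, for $v=u$ and for $v=V$,
$$\langle\mathcal Dv,\mathcal DV\rangle=2\iint v\cdot K(x-x')(V-V')\,d\gamma'd\gamma'=\int v\cdot AV\,d\gamma'+o_{\mathbb P}(\varepsilon^2).$$
By (C7) and (C8),
$$\begin{aligned}\operatorname{Dis}(\gamma)&\ge\|\mathcal Du\|^2-o_{\mathbb P}(\varepsilon^2)\\&\ge2\langle\mathcal Du,\mathcal DV\rangle-\|\mathcal DV\|^2-o_{\mathbb P}(\varepsilon^2)\\&\ge(\bar\sigma I_1-o_{\mathbb P}(1))\varepsilon^2.\end{aligned}$$
We have $W_n\ge\operatorname{Dis}(\gamma)/\varepsilon^2$. Letting $\chi\uparrow1$, $\delta\downarrow0$ and $\alpha\downarrow\max\{0,\beta-1/2\}$ proves Proposition 2. ∎

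**Proof of Theorem 1.** The two propositions imply that the bounded variables $(L-Z_n)_+$ tend to zero in probability, and hence in mean. Thus $\limsup\mathbb E(Z_n-L)_+\le\eta$. Markov's inequality gives $\limsup\mathbb P(W_n>L+2\sqrt\eta)\le\sqrt\eta$. Since $\eta$ is arbitrary, this and Proposition 2 prove convergence. The bound on $\mathrm{Comp}$ is in Note A. ∎

**Proof of Corollary 1.** Take $\beta=0$. Any coupling of the normalized measures, multiplied by $\min\{|\mu|,|\nu|\}$, has nonstructural cost $\mathrm{Comp}$. So the lower bound applies to GW. The plan of Note B has $\theta=1$ and is such a multiple, so the upper bound applies as well. We conclude as for Theorem 1.

For the disc and $r=1$, the matrix $A$ depends only on the distribution of directions seen from $x$. Rescale to radius one and take $x=(\varrho,0)$. The distance $\ell(\vartheta)$ to the boundary in direction $e=(\cos\vartheta,\sin\vartheta)$ satisfies $\ell(\vartheta)^2+\ell(\vartheta+\pi)^2=2(1+\varrho^2\cos2\vartheta)$. Therefore
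$$A=\frac1\pi\int_0^{2\pi}ee^\top(1+\varrho^2\cos2\vartheta)\,d\vartheta=\operatorname{diag}\Big(1+\frac{\varrho^2}2,\ 1-\frac{\varrho^2}2\Big),$$
$$4\pi\kappa=\int_0^1\sqrt{1-\varrho^4/4}\;2\varrho\,d\varrho=\frac\pi6+\frac{\sqrt3}4.\qquad∎$$

### D. Proof of Theorem 2

We return to unscaled coordinates and put $\Gamma=n\gamma$, a matrix with row and column sums at most one. The cost becomes
$$\Phi_n(X,Y)=\min_\Gamma\ \frac{\omega_1}n\sum\|\phi_{a(x)}-\phi_{a(y)}\|^2\Gamma_{xy}+\frac\omega n\sum(k_{xx'}-k_{yy'})^2\Gamma_{xy}\Gamma_{x'y'}+\lambda\frac{|X|^2+|Y|^2-2|\Gamma|^2}{n^2}.$$
This formula makes sense for any finite typed sets carrying symmetric kernels.

**Triangle inequality.** We use the standard gluing argument (compare refs. 4 and 24). Given plans $\Gamma$ on $X\times Y$ and $\Gamma'$ on $Y\times Z$, the weights $\Gamma_{xy}\Gamma'_{yz}$ have two-variable marginals at most $\Gamma$ and $\Gamma'$. The matrix product $\Gamma''=\Gamma\Gamma'$ satisfies
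$$|\Gamma|+|\Gamma'|-|Y|\le|\Gamma''|\le\min\{|\Gamma|,|\Gamma'|\}.$$
Hence $|\Gamma|^2+|\Gamma'|^2\le|Y|^2+|\Gamma''|^2$, so the mass penalty is subadditive. Minkowski's inequality handles the square roots of the other two terms. Thus $\Phi_n^{1/2}$ satisfies the triangle inequality.

**Reduction to finitely many patterns.** A tissue is ergodic under $M\mathbb Z^2$ for all but countably many $M>0$. Indeed, a nonconstant invariant function has a Fourier component that is an eigenfunction with nonzero frequency in $M^{-1}\mathbb Z^2$, and there are only countably many eigenfrequencies. Choose $M$ so that both tissues are ergodic under this lattice.

Cut the plane into squares of side $M$. Retain the squares that lie in the window and contain at most $N$ cells. Set the kernel between different squares to zero, and round it within squares to a multiple of $1/N$. The resulting set $\tilde X_n$ is a disjoint union of copies of finitely many patterns. By the mean ergodic theorem, their multiplicities divided by $n$ converge in probability to a deterministic vector $\mathbf q_P$, independent of $\Omega$.

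Let $\mathsf m_2$ be the reduced second moment measure of $P$. Finite count variance and Cauchy–Schwarz bound its mass on unit squares uniformly. Monotonicity of $k$ then gives $\int k(|v|)^2\,\mathsf m_2(dv)<\infty$.

Match each retained cell to itself. The mean distortion per unit area caused by cutting is at most
$$\int k(|v|)^2\min\{1,2|v|/M\}\,\mathsf m_2(dv),$$
which tends to zero as $M\to\infty$. For fixed $M$, the mean rounding error and the mean number of discarded cells per square tend to zero as $N\to\infty$. By the ergodic theorem, for each $\eta>0$ we can choose $M,N$ so that $\Phi_n(X_n,\tilde X_n)\le\eta^2$ and $\Phi_n(Y_n,\tilde Y_n)\le\eta^2$ w.h.p.

**Existence of the limit.** Let $[n\mathbf q]$ be the disjoint union of $\lfloor nq_i\rfloor$ copies of each pattern $i$. Deleting surplus copies gives $\Phi_n(\tilde X_n,[n\mathbf q_P])\to0$ in probability. Put $\Psi(n)=\Phi_n([n\mathbf q_P],[n\mathbf q_Q])$.

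Fix $l$ and place $\lfloor n/l\rfloor$ copies of an optimal plan for $\Psi(l)$ side by side. Both kernels vanish between different copies, so no distortion is added. Hence
$$\limsup_n\Psi(n)\le\Psi(l)+O(1/l),$$
and $\Psi$ converges.

By the triangle inequality, $\Phi_n(X_n,Y_n)^{1/2}$ is within $2\eta+o_{\mathbb P}(1)$ of a constant independent of $\Omega$. Since $\eta$ is arbitrary, it converges in probability to such a constant $D(P,Q)$. Symmetry and the triangle inequality pass to the limit.

If $P$ and $Q$ are congruent, undo the orthogonal map before cutting $Y_n$. This only changes the window, so the pattern frequencies agree and $D(P,Q)=0$.

**Lemma D.** Use any kernel in (K), square-integrable or not. Suppose that $\Phi_n(X_n,Y_n)\to0$ in probability along a sequence of $n$. Along it, there is a type-preserving partial injection $\iota:X_n\to Y_n$ that misses $o_{\mathbb P}(n)$ cells on each side and satisfies
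$$\sum_{x,x'\in\operatorname{dom}\iota}\big(k(|x-x'|)-k(|\iota x-\iota x'|)\big)^2=o_{\mathbb P}(n).\tag{D1}$$
Moreover, fix $\varrho,\eta>0$. For all but $o_{\mathbb P}(n)$ cells $x$, the balls of radius $\varrho$ about $x$ and $\iota x$ lie in the window. The maps $\iota$ and $\iota^{-1}$ are defined on all cells of the respective balls and change their mutual distances by at most $\eta$.

*Proof.* Let $\Gamma$ be optimal. The mass penalty shows that $|X_n|-|\Gamma|$ and $|Y_n|-|\Gamma|$ are $o_{\mathbb P}(n)$. The structural terms with $x=x'$ give
$$\sum_x\sum_{y\ne y'}\Gamma_{xy}\Gamma_{xy'}\big(1-k(|y-y'|)\big)^2=o_{\mathbb P}(n).$$
Because the process is simple, the limiting fraction of cells with another cell within distance $d$ tends to zero as $d\to0$. Thus $\sum_x\sum_{y\ne y'}\Gamma_{xy}\Gamma_{xy'}=o_{\mathbb P}(n)$.

The squared row sums total $|X_n|-o_{\mathbb P}(n)$. It follows that $\sum\Gamma_{xy}(1-\Gamma_{xy})=o_{\mathbb P}(n)$. The entries exceeding $1/2$ therefore define a partial injection that misses $o_{\mathbb P}(n)$ cells. Remove its $o_{\mathbb P}(n)$ pairs of different types. Its distortion is at most four times that of $\Gamma$, which proves (D1).

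Suppose that one of $|x-x'|$ and $|\iota x-\iota x'|$ is at most $2\varrho$, and that they differ by more than $\eta$. The pair then contributes at least a positive constant to (D1), since $k$ is continuous and strictly decreasing. So only $o_{\mathbb P}(n)$ cells are missed or belong to such pairs. Their $\varrho$-neighborhoods, together with the boundary strip of the window, meet $o_{\mathbb P}(n)$ unit squares. By Cauchy–Schwarz and finite count variance, these squares contain $o_{\mathbb P}(n)$ cells. ∎

**Identification.** Suppose that $D(P,Q)=0$. Take a continuous compactly supported $\varphi\ge0$ on $\mathbb R^2\times\mathcal A$. Attach to each cell the statistic
$$\Xi(x)=\int_{O(2)}\exp\Big(-\sum_{x'}\varphi\big(O(x'-x),a(x')\big)\Big)\,dO.$$
By compactness, configurations of bounded size and diameter with sufficiently close distance matrices are close after a rigid motion. Cells with very many neighbors within a fixed radius form an arbitrarily small fraction. Lemma D therefore shows that the averages of $\Xi$ over $X_n$ and $Y_n$ differ by $o_{\mathbb P}(1)$.

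By the ergodic theorem, the $O(2)$-averaged Palm distributions of $P$ and $Q$ have the same Laplace functional, so they coincide. The Palm measure determines the law of an almost surely nonempty stationary process$^{25}$. Hence
$$\int O_\#P\,dO=\int O_\#Q\,dO.$$
Both sides are decompositions into ergodic laws. By uniqueness of ergodic decomposition, the two orbits meet. Thus $P$ and $Q$ are congruent. ∎

### E. Proof of Theorem 3

**Part 1.** Cut the window into squares of side $M$. In each full square, match as many cells of each type $a$ as possible, up to $\lceil p_aM^2\rceil$ pairs. By the mean ergodic theorem, the expected number of unmatched cells divided by $n$ tends to zero as $n\to\infty$ and then $M\to\infty$.

Matched cells move by at most $2M$. For (E), this gives $\operatorname{Dis}\le C_M/n$. For (K), a pair at distance $d$ changes its kernel value by at most $C_M(1+d)^{-1-s}$. The square of this bound is summable over the plane, so again $\operatorname{Dis}\le C_M/n$. Since $\omega_2=o(n)$, the structural term vanishes for every $M$. This proves Part 1.

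**Part 2.** Pass to a subsequence with $\omega_2\ge cn$, and suppose that $\mathrm{FPGW}\to0$ in probability. Let $\mathcal F$ record the positions in $X_n$ and all of $Y_n$. Given $\mathcal F$, the types in $X_n$ are independent fair bits. By Hoeffding's inequality, a fixed guess is correct on 90% of the cells with conditional probability at most $e^{-0.32|X_n|}$.

We construct an $\mathcal F$-measurable list of at most $e^{n/10}$ guesses that contains such a guess with probability at least $1/2$ for large $n$. Since $|X_n|/n\to1$, this contradicts the union bound.

*Structure (E).* The waste tends to zero, so Step 1 of Note C applies. In unscaled coordinates, it gives an isometry $R$ with $\int|x-Ry|^2d\gamma=o_{\mathbb P}(1)$. We may take $R$ from a deterministic net of polynomial size. For each element of the net, guess that $x$ has the type of the cell of $Y_n$ nearest to $R^{-1}x$.

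All but $o_{\mathbb P}(1)$ of the mass is matched with equal types and vanishing displacement. Only a vanishing fraction of cells have a neighbor at vanishing distance. So one guess is correct on all but $o_{\mathbb P}(n)$ cells.

*Structure (K).* The cost increases with $\omega_2$, so Lemma D supplies $\iota$. Fix a large power of two $M$. Take the dyadic squares inside the window whose side is the largest power of two not exceeding $n^{1/4}$. These $O(\sqrt n)$ top squares cover all but $o(n)$ of its area. Consider them and their dyadic descendants down to side $M$.

Call a square of side $t$ *coherent* if it contains between $0.99t^2$ and $1.01t^2$ cells of $X_n$, and $\iota$ sends at least $0.9t^2$ of them into one ball of radius $6t$. Incoherent squares are of three kinds.

1. *The count is outside the stated range.* By Chebyshev's inequality, summed over scales, these squares cover expected area $O(n/M^2)$. They cover at most $n/M$ with probability $1-O(1/M)$.
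2. *More than $0.01t^2$ cells lie outside $\operatorname{dom}\iota$.* The maximal such squares are disjoint, so they cover area $o_{\mathbb P}(n)$.
3. *Neither of the above holds.* The square has at least $0.98t^2$ cells in $\operatorname{dom}\iota$. Each has at least $0.08t^2$ partners in the square whose images are farther than $6t$ from its own. Call these pairs *broken at scale $t$*.

A square of the third kind has at least $ct^4$ broken pairs. Its area is therefore at most $Ct^{-2}$ times their number. Consider a pair with distance $d$ and image distance $d'$ that is broken at some scale. Every such scale satisfies $t\ge\max\{1,d/2\}$, and $1+d'\ge2(1+d)$. Because $s\le1$,
$$\sum_{t:\ \text{pair broken at }t}t^{-2}\le C(1+d)^{-2}\le C(1+d)^{-2s}\le C'\big(k(d)-k(d')\big)^2.$$
By (D1), the squares of the third kind cover area $o_{\mathbb P}(n)$ over all scales together.

Call a square *good* if it and all its ancestors are coherent. With probability $1-O(1/M)-o(1)$, the good squares of side $M$ contain at least $0.99(1-2/M)n$ cells.

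Choose a ball for each good square as in the definition of coherence. The balls of a good square and its parent intersect. Indeed, the parent has at most $0.44t^2$ cells not sent into its ball, whereas the child sends at least $0.9t^2$ cells into its own.

Record which squares are good, and record each ball center rounded to $t\mathbb Z^2$. There are polynomially many possibilities for a top square. There are $O(1)$ possibilities for any other square, given its parent's record. So the number of possible records is
$$\exp\big(O(\sqrt n\log n)+O(n/M^2)\big).$$

By Lemma D and compactness, on all but $o_{\mathbb P}(n)$ good squares of side $M$, the map $\iota$ is within $1/M$ of a rigid motion. That motion sends the square to within $O(M)$ of the recorded center. It can therefore be approximated within $1/M$ on the square by one of $M^{O(1)}$ predetermined motions $R$. Add this choice to the record. Guess the type of $x$ from the cell of $Y_n$ nearest to $Rx$, and guess arbitrarily outside the good squares.

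On the squares where the approximation holds, the guess is correct unless $\iota x$ has another cell within distance $4/M$. Such cells form a fraction $O(M^{-2})+o_{\mathbb P}(1)$. The full list has size
$$\exp\big(o(n)+O(n\log M/M^2)\big).$$
For large $M$, it has both required properties. This proves Part 2.

Finally, noncongruent tissues of equal composition exist, such as the two tumor–T cell examples in Results. Parts 1 and 2 thus exclude every weight sequence for (E) and for $0<s\le1$. For $s>1$ the kernel is square-integrable, and Theorem 2 shows that $\omega_2=n$ is consistent. ∎
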